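\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Cross-entropy loss beyond the simplex]{Cross-entropy loss beyond the simplex: the optimal rate and a Benedetto--Fickus theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cross-entropy loss of $n$ unit vectors in $\RR^d$, $d\geq 3$, at inverse temperature $\alpha$. We prove a lower bound for its excess over the loss of the uniform measure. The bound allows independent classifiers and biases, and it is sharp up to constants in the exponent. For fixed $\alpha$ the minimal excess is $\exp(-\Theta(n^{1/(d-1)}\log n))$, so the rate $\exp(-cn\log n)$ stated by Lu \& Steinerberger cannot hold. We also determine how much of the theorem of Benedetto \& Fickus survives as $\alpha\to0$: all local minimizers approach tight frames with mean zero if $n\geq d+3$, while for $n=d+2$ we construct about $n/6$ local minimizers that are not global.
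\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Introduction}
Let $d\geq3$ and $\alpha>0$. This paper concerns the variational problem
\begin{equation}\label{eq:sym}
\min_u \mc L_\alpha(u),\qquad \mc L_\alpha(u):=\sum_{i=1}^n\log\sum_{j=1}^n e^{\alpha(\ip{u_i,u_j}-1)},
\end{equation}
for $u_1,\dots,u_n\in\SS^{d-1}\subset\RR^d$. It is the case $v=u$, $b=0$ of the loss
\begin{equation}\label{eq:full}
\mc L_\alpha(u,v,b):=\sum_{i=1}^n\log\sum_{j=1}^n e^{\alpha\ip{u_i,v_j-v_i}+b_j-b_i}
\end{equation}
with unit features $u_i$, unit classifiers $v_i$ and biases $b_i\in\RR$, which models the neural collapse observed by Papyan, Han \& Donoho \cite{PHD}.

Lu \& Steinerberger \cite{LS} showed that the regular simplex solves \eqref{eq:sym} for $n\leq d+1$. For larger $n$ they examined two limits. As $n\to\infty$, minimizers equidistribute, and they stated a super-exponential rate for the energy. As $\alpha\to0$, the frame potential appears, and they asked whether its good properties carry over to $\mc L_\alpha$. We determine how far one can go in each of these two directions. The remaining limit $\alpha\to\infty$ is treated in \cite{Alcala,Jiang}.

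\subsection{A lower bound for many vectors.}
Let $\sigma$ be the uniform probability measure on $\SS^{d-1}$ and put $Z=Z(\alpha)=\int e^{\alpha(\ip{x,y}-1)}\ud\sigma(y)$. The \emph{excess} of a configuration over the uniform measure is
\[
\mc G(u,v,b):=\frac1n\mc L_\alpha(u,v,b)-\log(nZ),\qquad \mc G(u):=\mc G(u,u,0).
\]
Wang \& Isola \cite{WI} proved that $\mc G(u)\geq0$. In the other direction, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mc G(u)\leq \mc E(u):=\frac1{n^2Z}\sum_{i,j=1}^n e^{\alpha(\ip{u_i,u_j}-1)}-1,
\end{equation}
and \cite[Theorem 5]{LS} asserts that $\min_u\mc E(u)\leq e^{-cn\log n}$ for fixed $\alpha,d$ and large $n$. Let
\[
N_m=\binom{m+d-1}{d-1}+\binom{m+d-2}{d-1},\qquad
\kappa_k=\kappa_k(\alpha)=\frac{I_{k+d/2-1}(\alpha)}{I_{d/2-1}(\alpha)},
\]
where $I_\nu$ is the modified Bessel function. The number $N_m$ is the dimension of the space of polynomials of degree at most $m$ on $\SS^{d-1}$.

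\begin{theorem}\label{thm:lower}
For all $n,m\geq1$, all $\alpha>0$ and all $u,v,b$ as in \eqref{eq:full},
\[
\mc G(u,v,b)\geq\Bigl(1-\frac n{N_m}\Bigr)\kappa_{2m}(\alpha).
\]
\end{theorem}

For fixed $\alpha$ one has $\log(1/\kappa_k)\sim k\log k$. On $\SS^2$, where $N_m=(m+1)^2$, we get
\[
\mc E(u)\geq\mc G(u)\geq e^{-(1+o(1))\sqrt n\log n}.
\]
In the same way, \cite[Theorem 5]{LS} fails on every sphere of dimension at least two. The last step of its proof applies a decay estimate in the \emph{degree} of a spherical harmonic to its \emph{index}. The idea in \cite{LS} of using spherical designs is nevertheless the right one. It shows that Theorem~\ref{thm:lower} has the correct order, uniformly in the temperature.

\begin{theorem}\label{thm:rate}
Put $t=n^{1/(d-1)}$ and $\Omega=t\arsinh(t/\alpha)$. There are $c,C>0$, depending only on $d$, such that for $n\geq C$ and $0<\alpha\leq ct^2$,
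\[
e^{-C\Omega}\leq\inf_{u,v,b}\mc G(u,v,b)\leq\min_u\mc G(u)\leq\min_u\mc E(u)\leq e^{-c\Omega}.
\]
\end{theorem}

The exponent $\Omega$ has order $n^{1/(d-1)}\log n$ for fixed $\alpha$, and order $t^2/\alpha$ for $\alpha\geq t$. The restriction on $\alpha$ is natural: for $\alpha\geq ct^2$, Theorem~\ref{thm:lower} keeps the excess bounded away from zero. We do not determine the best constant in the exponent.

For pair energies such as $\mc E$, lower bounds are available from linear programming \cite{BDHSS,CK}, and Gaussian kernel quadrature in Euclidean space is studied in \cite{KOG}. These results do not apply directly to the cross-entropy loss, since \eqref{eq:jensen} points the wrong way. We use a reverse form of \eqref{eq:jensen}, Lemma~\ref{lem:reverse} below. It also upgrades the weak convergence of minimizers in \cite[Theorem 3]{LS} to the best possible rate.

\begin{theorem}\label{thm:qmc}
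Let $s>(d-1)/2$ and $0<\varepsilon\leq1$. If $0<\alpha\leq t^{2-\varepsilon}$ and $u$ solves \eqref{eq:sym}, then for all $f$ in the Sobolev space $H^s(\SS^{d-1})$,
\[
\Bigl|\frac1n\sum_{i=1}^nf(u_i)-\int f\ud\sigma\Bigr|\leq C_{d,s,\varepsilon}\,n^{-s/(d-1)}\|f\|_{H^s}.
\]
\end{theorem}

No rule with $n$ nodes has a worst-case error of smaller order \cite{Hesse}. In the terminology of \cite{BSSW}, minimizers are thus QMC designs for all $s$ at once.

\subsection{The frame potential with mean zero.}
Write $U=\sum_iu_i$, and let $F(u)=\sum_{i,j}\ip{u_i,u_j}^2$ be the frame potential. The proof of \cite[Proposition 6]{LS} gives
\begin{equation}\label{eq:taylor}
\mc L_\alpha(u)=n\log n-n\alpha+\frac\alpha n\|U\|^2+\frac{\alpha^2}{2n}F(u)-\frac{\alpha^2}{2n^2}\sum_i\ip{u_i,U}^2+\mc O(\alpha^3).
\end{equation}
For small $\alpha$ one is therefore led to minimize $F$ over \emph{centered} configurations, those with $U=0$.

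Benedetto \& Fickus \cite{BF} proved that, for $n\geq d$ and without this constraint, every local minimizer of $F$ is a tight frame, $\sum_iu_iu_i^\top=\frac ndI$, and hence a global minimizer; see \cite{MNSV} for further proofs. Their descent directions need not preserve the condition $U=0$, and with this condition the statement can fail. For $m\geq m'\geq2$ with $m+m'=d+2$, let $\Sigma_{m,m'}$ denote a union of two centered regular simplices, with $m$ and $m'$ vertices, in orthogonal subspaces of $\RR^d$.

\begin{theorem}\label{thm:frame}
Consider the problem of minimizing $F$ over centered configurations of $n$ unit vectors in $\RR^d$.
\begin{enumerate}
\item If $n\geq d+3$, every local minimizer is a tight frame.
\item If $n=d+2$, every local minimizer is some $\Sigma_{m,m'}$ with $m\leq2m'$. If $m<2m'$, then $\Sigma_{m,m'}$ is a local minimizer, strict up to rotations.
\end{enumerate}
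\end{theorem}

The proof uses only first and second order conditions, so it passes to the loss. This gives an answer to the question in \cite{LS}.

\begin{theorem}\label{thm:smallalpha}
Fix $n$ and $d$.
\begin{enumerate}
\item Let $n\geq d+3$ and $\varepsilon>0$. For all sufficiently small $\alpha$, every local minimizer of $\mc L_\alpha$ is within distance $\varepsilon$ of a centered tight frame.
\item Let $n=d+2$. For all sufficiently small $\alpha$, each of the $\lfloor n/2\rfloor-\lfloor n/3\rfloor$ configurations $\Sigma_{m,m'}$ with $m<2m'$ is a local minimizer of $\mc L_\alpha$, strict up to rotations. Up to isometries and relabeling, the only global minimizer is $\Sigma_{\lceil n/2\rceil,\lfloor n/2\rfloor}$.
\end{enumerate}
\end{theorem}

The smallest of these examples that is not a global minimizer is $\Sigma_{5,3}\subset\RR^6$. Part (1) does not claim that local minimizers of $\mc L_\alpha$ are global, since the terms of order $\alpha^3$ distinguish between centered tight frames. We also leave the borderline case $m=2m'$ undecided.

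Centered tight frames are the spherical $2$-designs \cite{HMT}. Their existence for $n\geq d+3$ is due to Mimura \cite{Mimura}, and follows again from Theorem~\ref{thm:frame}. The closest earlier result on local minimizers is that of Dragnev \& Musin \cite{DM}: for the logarithmic energy of $d+2$ points, they are exactly the $\Sigma_{m,m'}$, with no restriction on $m/m'$. That paper also proposes the study of quadratic potentials and of centered configurations. Alcala et al.\ \cite{Alcala} showed that for $d+2\leq n\leq2d$ and small $\alpha$, nearly equal orthogonal simplices minimize $\mc L_\alpha$ \emph{among optimal spherical codes}. Theorem~\ref{thm:smallalpha} removes this restriction for $n=d+2$. For $n\geq d+3$ it shows that such simplices are not even local minimizers unless their sizes are equal.

\section{Proof of Theorem~\ref{thm:lower}}

Let $H_k(x,y)$ be the reproducing kernel, with respect to $\sigma$, of the spherical harmonics of degree $k$. By the Funk--Hecke formula,
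\[
K(x,y):=Z^{-1}e^{-\alpha\|x-y\|^2/2}=\sum_{k\geq0}\kappa_kH_k(x,y).
\]
For a signed measure $\rho$ we write
\[
\|\rho\|_k^2=\iint H_k\ud\rho\ud\rho\geq0,\qquad \|\rho\|_K^2=\iint K\ud\rho\ud\rho=\sum_{k\geq0}\kappa_k\|\rho\|_k^2.
\]
Thus $\mc E(u)=\|\mu-\sigma\|_K^2$ for $\mu=\frac1n\sum_i\delta_{u_i}$. Amos \cite{Amos} proved that, for $\nu\geq0$,
\[
e^{-\arsinh((\nu+1)/\alpha)}\leq I_{\nu+1}(\alpha)/I_\nu(\alpha)\leq e^{-\arsinh(\nu/\alpha)}.
\]
Hence $\kappa_k$ is nonincreasing in $k$, and
\begin{equation}\label{eq:amos}
\arsinh\frac k\alpha\leq\log\frac{\kappa_k}{\kappa_{k+1}}\leq\arsinh\frac{k+d/2}\alpha .
\end{equation}

\begin{lemma}\label{lem:reverse}
For any $u,v,b$ there are $x_i\in\SS^{d-1}$ and $p_i>0$ such that $\nu=\frac1n\sum_ip_i\delta_{x_i}$ satisfies
\[
\mc G(u,v,b)\geq\|\nu-\sigma\|_K^2+\frac2n\sum_{i=1}^n(p_i-1-\log p_i).
\]
If $u=v$, one can take $x_i=u_i$.
\end{lemma}

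\begin{proof}
If $\ip{u_i,v_i}<0$, replace $u_i$ by $u_i-2\ip{u_i,v_i}v_i$. This affects only the $i$-th term of \eqref{eq:full} and increases none of the numbers $\ip{u_i,v_j-v_i}$. We may therefore assume that $\ip{u_i,v_i}\geq0$ for all $i$, and write
\[
u_i=x_i\cos\phi_i+z_i,\qquad v_i=x_i\cos\phi_i-z_i,
\]
with $\|x_i\|=1$, $\|z_i\|=\sin\phi_i$ and $0\leq\phi_i\leq\pi/4$. On this interval the cosine varies no faster than the sine, so
\begin{align*}
\ip{u_i-u_j,v_i-v_j}&=\|x_i\cos\phi_i-x_j\cos\phi_j\|^2-\|z_i-z_j\|^2\\
&\leq\|x_i-x_j\|^2+(\cos\phi_i-\cos\phi_j)^2-(\sin\phi_i-\sin\phi_j)^2\\
&\leq\|x_i-x_j\|^2.
\end{align*}
Consequently, the numbers $A_{ij}=Z^{-1}e^{\alpha\ip{u_i,v_j-v_i}+b_j-b_i}$ satisfy $\sqrt{A_{ij}A_{ji}}\geq K(x_i,x_j)$.

Set $p_i=(\frac1n\sum_jA_{ij})^{-1/2}$, so that $\mc G=-\frac2n\sum_i\log p_i$. The inequality of arithmetic and geometric means gives
\[
\|\nu\|_K^2\leq\frac1{n^2}\sum_{i,j}\frac{p_i^2A_{ij}+p_j^2A_{ji}}2=1.
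\]
Since $\int K(x,y)\ud\sigma(y)=1$, we obtain
\[
\|\nu-\sigma\|_K^2=\|\nu\|_K^2-\frac2n\sum_ip_i+1\leq\frac2n\sum_i(1-p_i),
\]
which is the claim.
\end{proof}

What remains is a quantitative form of the dimension count for designs of Delsarte, Goethals \& Seidel \cite{DGS}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\nu$ from Lemma~\ref{lem:reverse}. Let $(\varphi_a)$ be an orthonormal basis of the polynomials of degree at most $m$, and let $D_m(x,y)=\sum_a\varphi_a(x)\varphi_a(y)$. Expand $D_m^2=\sum_{k\leq2m}c_kH_k$. The $c_k$ are eigenvalues of the nonnegative kernel $D_m^2$, whose rows integrate to $N_m$. Hence $c_k\leq N_m$.

The $N_m\times N_m$ matrix $M=(\int\varphi_a\varphi_{a'}\ud\nu)$ has rank at most $n$. Using the Frobenius norm for matrices, here and below, we get
\[
N_m-n\leq\|M-I\|^2=\sum_{k\leq2m}c_k\|\nu-\sigma\|_k^2\leq\frac{N_m}{\kappa_{2m}}\|\nu-\sigma\|_K^2\leq\frac{N_m}{\kappa_{2m}}\,\mc G(u,v,b).\qedhere
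\]
\end{proof}

\section{Proof of Theorems~\ref{thm:rate} and \ref{thm:qmc}}

Implicit constants depend only on $d$ and, in Theorem~\ref{thm:qmc}, on $s$ and $\varepsilon$. We first control the high frequencies of a measure whose low frequencies are small.

\begin{lemma}\label{lem:tail}
Let $M\geq T\geq2$ be integers and let $\mu$ be a probability measure with $\sum_{k=1}^T\|\mu\|_k^2\leq1/N_T$. Then
\[
\sum_{k\leq M}\|\mu\|_k^2\lesssim\sum_{k\geq0}\kappa_k(M^2)\|\mu\|_k^2\lesssim(M/T)^{d-1}.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\kappa_M(M^2)\geq e^{-1-d}$ by \eqref{eq:amos}.

Let $m=\lfloor T/2\rfloor$. The polynomial $q=D_m(x,\cdot)^2$ has degree at most $T$, integral $N_m$ and maximum $N_m^2$. Thus $\|q\|_{L^2}^2\leq N_m^3$, and Cauchy--Schwarz gives $\int q\ud\mu\leq2N_m$. By Bernstein's inequality, $q\geq N_m^2/4$ on the cap of geodesic radius $1/T$ around $x$. Every such cap therefore has $\mu$-measure $\lesssim T^{1-d}$. The set $\{y:\|x-y\|\leq j/T\}$ is covered by $\lesssim j^{d-1}$ of these caps, so
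\[
\int e^{-M^2\|x-y\|^2/2}\ud\mu(y)\lesssim\sum_{j\geq1}e^{-(j-1)^2/2}j^{d-1}T^{1-d}\lesssim T^{1-d}.
\]
Now integrate in $x$ against $\mu$ and divide by $Z(M^2)\gtrsim M^{1-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $\Omega\geq\frac12\min(t,t^2/\alpha)$. By the choice of $c$ and $C$ we may thus assume that $\Omega$ is large, and absorb constant factors into the exponent.

For the lower bound, choose $m\lesssim t$ with $N_m\geq2n$. By \eqref{eq:amos} and the concavity of $\arsinh$,
\[
\log(1/\kappa_{2m})\leq2m\arsinh\frac{2m+d}\alpha\lesssim\Omega,
\]
and Theorem~\ref{thm:lower} applies.

For the upper bound we follow \cite{LS} in using the theorem of Bondarenko, Radchenko \& Viazovska \cite{BRV}: whenever $n\geq C_dT^{d-1}$, there are $n$ points on $\SS^{d-1}$ whose empirical measure $\mu$ has $\|\mu\|_k=0$ for $1\leq k\leq T$. We take $t\lesssim T\leq t$ and may assume that $T\geq2$ and $\alpha\leq T^2/d$. For $k>T$, \eqref{eq:amos} gives
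\begin{align*}
\log\frac{\kappa_k(T^2)}{\kappa_k(\alpha)}&\geq\sum_{j=0}^{k-1}\Bigl(\arsinh\frac j\alpha-\arsinh\frac{j+d/2}{T^2}\Bigr)\\
&\geq\sum_{j=0}^{T-1}\frac jt\arsinh\frac t\alpha-1-d\geq c'\Omega-1-d,
\end{align*}
where $c'=c'(d)>0$. Here we dropped the terms with $j\geq T$, which are nonnegative, and used concavity again. Lemma~\ref{lem:tail} with $M=T$ now yields
\[
\mc E=\sum_{k>T}\kappa_k(\alpha)\|\mu\|_k^2\lesssim e^{-c'\Omega}\sum_k\kappa_k(T^2)\|\mu\|_k^2\lesssim e^{-c'\Omega}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qmc}]
We may assume that $n$ is large. Let $\mu$ be the empirical measure of $u$. Since $\Omega\geq t^\varepsilon/2$, the excess $\mc G(u)\leq e^{-c\Omega}$ decays faster than any power of $n$. Lemma~\ref{lem:reverse} then gives $|p_i-1|^2\lesssim n\mc G(u)$ for each $i$. As $K\leq Z^{-1}\lesssim n$,
\[
\|\mu-\sigma\|_K^2\leq2\|\mu-\nu\|_K^2+2\|\nu-\sigma\|_K^2\lesssim n^2e^{-c\Omega}.
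\]
Let $T=\lfloor\min(c,1)t/2\rfloor$. By \eqref{eq:amos}, $\kappa_T\geq e^{-c\Omega/2}$. Therefore $\sum_{k=1}^T\|\mu\|_k^2\lesssim n^2e^{-c\Omega/2}$, which also decays faster than any power of $n$. Applying Lemma~\ref{lem:tail} with $M=2^{j+1}T$, we find
\[
\sum_{k\geq1}k^{-2s}\|\mu\|_k^2\lesssim n^2e^{-c\Omega/2}+\sum_{j\geq0}(2^jT)^{-2s}2^{j(d-1)}\lesssim t^{-2s}.
\]
The left side is comparable to the squared norm of $\mu-\sigma$ as a functional on $H^s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:frame}}\label{sec:frame}

\subsection{Outline.}
Let $n\geq d+2$, let $u$ be centered, and put $S=\sum_iu_iu_i^\top$. We call $w=(w_1,\dots,w_n)$ \emph{admissible} if $w_i\perp u_i$ for all $i$ and $\sum_iw_i=0$. We call $u$ \emph{stable} if there are $g\in\RR^d$ and $\lambda\in\RR^n$ such that
\begin{equation}\label{eq:first}
Su_i+g=\lambda_iu_i\qquad\text{for all }i
\end{equation}
and, for all admissible $w$,
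\begin{equation}\label{eq:second}
Q(w):=\sum_i\ip{(S-\lambda_i)w_i,w_i}+\frac12\Bigl\|\sum_i(w_iu_i^\top+u_iw_i^\top)\Bigr\|^2\geq0.
\end{equation}
These are the Lagrange conditions for $F/4=\|S\|^2/4$. Given \eqref{eq:first}, the second derivative of $F/4$ along a curve of centered configurations with velocity $w$ is $Q(w)$. Note also that $\sum_i\lambda_i=F$.

The constraints have independent gradients unless all $u_i$ lie on one line. A collinear centered configuration is not a local minimizer, since rotating one antipodal pair lowers $F$. Hence every local minimizer is stable. A collinear configuration is not stable either. It contains two equal vectors with $\lambda_i\geq n$, and moving them in opposite directions gives $Q<0$.

We will classify all stable configurations. Equation \eqref{eq:first} splits the vectors into blocks according to the value of $\lambda_i$. If there is more than one block, we show that an affine dependency inside a block yields a descent direction. If there is no such dependency, we show that $n=d+2$, and we finish by a direct computation.

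\subsection{The structure of critical points.}
Let $u$ be stable. Let $X$ be the $d\times n$ matrix with columns $u_i$, and set
\[
G=X^\top X,\qquad\Lambda=\diag(\lambda),\qquad P=I-\tfrac1n\one\one^\top,\qquad A=P\Lambda P.
\]
Multiplying $SX+g\one^\top=X\Lambda$ by $P$ on the right gives $SX=XA$. We have the orthogonal decomposition $\one^\perp=R\oplus V$, where $R$ is the row space of $X$ and $V=\ker X\cap\one^\perp$. Both spaces are invariant under $A$, we have $A=G$ on $R$, and
\[
\dim V\geq n-1-d\geq1.
\]
Write $\Pi_R,\Pi_V$ for the orthogonal projections. Then $A\Pi_V=A-G$, and the diagonal of this identity reads
\begin{equation}\label{eq:diag}
(A\Pi_V)_{ii}=\ell(\lambda_i),\qquad\ell(x):=\Bigl(1-\frac2n\Bigr)x-\Bigl(1-\frac F{n^2}\Bigr).
\end{equation}

Let $\tau_1<\dots<\tau_r$ be the distinct values of the $\lambda_i$. The \emph{block} $J_j=\{i:\lambda_i=\tau_j\}$ has $m_j$ elements, and the centroid of its vectors is $c_j$. We claim that $\tau_1>0$. Since $G\leq n\Pi_R$, we have $(\Pi_R)_{ii}\geq1/n$ and so $(\Pi_V)_{ii}\leq1-2/n$. If $\tau_1\leq0$, then $A\Pi_V\geq\tau_1\Pi_V$ gives $\ell(\tau_1)\geq(1-2/n)\tau_1$. This means $F\geq n^2$, so $u$ would be collinear.

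Next we diagonalize $A$ on $\one^\perp$. It equals $\tau_j$ on the space $W_j$ of vectors supported in $J_j$ with sum zero. Its other eigenvalues are the solutions of
\begin{equation}\label{eq:roots}
\sum_{j=1}^r\frac{m_j}{\tau_j-\theta}=0.
\end{equation}
We call them \emph{roots}. They interlace, $\tau_1<\theta_1<\tau_2<\dots<\theta_{r-1}<\tau_r$, and each root $\theta$ is a simple eigenvalue with eigenvector $y^\theta=(1/(\lambda_i-\theta))_i$. By invariance, $W_j=R_j\oplus V_j$ with $R_j\subset R$ and $V_j\subset V$. Likewise, each $y^\theta$ lies in $R$ or in $V$, and we call $\theta$ \emph{visible} or \emph{hidden} accordingly.

Put $E_j=XW_j$, and let $E_0$ be spanned by the unit vectors $e_\theta=Xy^\theta/\|Xy^\theta\|$ for visible $\theta$. Since $SX=XA$, we have an orthogonal decomposition
\[
\RR^d=\ker S\oplus E_0\oplus E_1\oplus\dots\oplus E_r,\qquad Se_\theta=\theta e_\theta,\qquad S=\tau_j\text{ on }E_j.
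\]
The vectors $c_j$ and $g=X\lambda/n$ are images of vectors that are constant on blocks, so they lie in $E_0$. For $i\in J_j$ we have $u_i-c_j\in E_j$. Taking the trace of $S$ on $E_j$ and counting dimensions gives
\begin{equation}\label{eq:trace}
\tau_j\dim E_j=m_j(1-\|c_j\|^2),\qquad m_j=1+\dim E_j+\dim V_j.
\end{equation}
By \eqref{eq:first}, $\ip{u_i,e_\theta}=\ip{g,e_\theta}/(\lambda_i-\theta)$, and in particular $\ip{g,e_\theta}\neq0$. Define
\[
\Phi(x)=\sum_{\theta\text{ visible}}\frac{\ip{g,e_\theta}^2}{(x-\theta)^2},\qquad
\Psi(x)=\sum_{\theta\text{ hidden}}\frac{\theta\,\|y^\theta\|^{-2}}{(x-\theta)^2}.
\]
All numerators are positive. We have $\Phi(\tau_j)=\|c_j\|^2$, and $\Psi(\tau_j)$ is the contribution of the hidden roots to \eqref{eq:diag}. Therefore
\begin{align}
\Phi(\tau_j)&\leq1,&&\text{with equality if and only if }E_j=0,\label{eq:Phi}\\
\Psi(\tau_j)&\leq\ell(\tau_j),&&\text{with equality if }V_j=0.\label{eq:Psi}
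\end{align}

\subsection{Two lemmas.}
Without centering, one descends along $w_i=z_i\eta$, where $z$ is a linear dependency among the $u_i$ \cite{BF,MNSV}. The first lemma adapts this direction to the multiplier $g$.

\begin{lemma}\label{lem:low}
Let $\tau$ be either a value $\tau_j$ with $V_j\neq0$, or the second largest hidden root. Then $\ker S=0$, we have $E_l=0$ whenever $\tau_l<\tau$, and at most one visible root is smaller than $\tau$.
\end{lemma}

\begin{proof}
In both cases there is a nonzero $z\in V$ with $z\perp\lambda$ that is a combination of eigenvectors of $A$ with eigenvalues $\geq\tau$. Note that $\Lambda z=Az\in V$. If one of the conclusions fails, then, since $g\in E_0$, there is a nonzero $\eta\perp g$ that is a combination of eigenvectors of $S$ with eigenvalues $<\tau$. Put
\[
w_i=z_i(\lambda_i-S)\eta.
\]
Then $\ip{w_i,u_i}=z_i\ip{\eta,g}=0$. Since $z$ and $\Lambda z$ lie in $V$, also $\sum_iw_i=0$ and $\sum_iw_iu_i^\top=0$. If $\eta_s$ is the component of $\eta$ with eigenvalue $s$, we get
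\[
Q(w)=-\sum_s\|\eta_s\|^2\ip{(\Lambda-s)^3z,z}=-\sum_s\|\eta_s\|^2\ip{(A-s)^3z,z}<0.
\]
The second equality holds because $(\Lambda-s)z=(A-s)z$ lies in $\one^\perp$, where the quadratic forms of $\Lambda$ and $A$ agree. This contradicts \eqref{eq:second}.
\end{proof}

For subspaces $Y,Y'$, let $Y\circ Y'$ be the span of the entrywise products $x\circ x'$ with $x\in Y$, $x'\in Y'$. Since $R_j=X^\top E_j$, every element of $R_j\circ V_j$ has the form $(\ip{\zeta_i,u_i})_i$, where $\zeta_i=\sum_az^a_i\eta^a$ with $z^a\in V_j$ and $\eta^a\in E_j$. These vectors satisfy
\begin{equation}\label{eq:zeta}
\zeta_i\in E_j,\qquad\zeta_i=0\text{ for }i\notin J_j,\qquad\sum_i\zeta_i=0,\qquad\sum_i\zeta_iu_i^\top=0.
\end{equation}
We will use them to make a direction tangent to the spheres without changing $Q$. The second lemma tells us when this is possible.

\begin{lemma}\label{lem:algebra}
Let $Y\oplus Y'$ be an orthogonal decomposition of $\one^\perp\subset\RR^m$ with $\dim Y\geq2$. If $Y\cap(Y\circ Y')=0$, then $\RR\one\oplus Y$ is the space of vectors that are constant on the parts of some partition of $\{1,\dots,m\}$.
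\end{lemma}

\begin{proof}
Let $L$ be the orthogonal complement of $Y\circ Y'$ in $\one^\perp$. By assumption, no nonzero vector of $Y$ is orthogonal to $L$. For $p\in L$, let $T_p$ be the compression of $\diag(p)$ to $\one^\perp$. It preserves $Y$, because $\ip{T_px,x'}=\ip{p,x\circ x'}=0$ for $x\in Y$, $x'\in Y'$. Hence, for $p,q\in L$ and $x\in Y$,
\[
\ip{p,x}q-\ip{q,x}p=m(T_pT_q-T_qT_p)x\in Y.
\]
Given $q\in L$, choose a nonzero $x\in Y$ orthogonal to $q$, and then $p\in L$ with $\ip{p,x}\neq0$. This shows that $q\in Y$. So $L\subset Y$, and then $L=Y$ by assumption. Thus $T_pY\subset Y$ for all $p\in Y$, which says that $\RR\one\oplus Y$ is closed under entrywise products. Every subalgebra of $\RR^m$ containing $\one$ comes from a partition.
\end{proof}

\subsection{The case $V_r\neq0$.}
If $r=1$, then $V_1=V\neq0$ and $E_0=0$. Lemma~\ref{lem:low} gives $\RR^d=E_1$, so $u$ is a tight frame. We show that $r\geq2$ is impossible.

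Apply Lemma~\ref{lem:low} with $\tau=\tau_r$. It gives $\RR^d=\RR e\oplus E_r$ for a unit vector $e$ with $Se=se$ and $s<\tau$. All vectors outside $J_r$ equal $\pm e$. For $i\in J_r$ we have $u_i=ae+\tilde u_i$, with $|a|<1$ and $0\neq\tilde u_i\in E_r$.

Suppose that some nonzero $z\in V_r$ lies in $R_r\circ V_r$, and write $z_i=\ip{\zeta_i,u_i}$ with $\zeta$ as in \eqref{eq:zeta}. Then $w_i=z_ie-a\zeta_i$ is admissible, $\sum_iw_iu_i^\top=0$, and $Q(w)=(s-\tau)\|z\|^2<0$. So there is no such $z$.

We deduce that $m_r\leq2(d-1)$. If $\dim V_r=1$, this holds because $m_r=d+1$ and $d\geq3$. Otherwise, Lemma~\ref{lem:algebra} with $Y=V_r$ partitions $J_r$ into $\dim V_r+1=m_r-(d-1)$ parts, on each of which the $\tilde u_i$ sum to zero. Each part has at least two elements, and the bound follows.

Now \eqref{eq:trace} gives $\tau\leq2$, so $n-m_r\leq s<2$. Exactly one vector therefore lies outside $J_r$, and
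\[
a^2=\frac1{(n-1)^2},\qquad s=\frac n{n-1},\qquad\tau=\frac{n-s}{d-1},\qquad1-\frac s\tau=\frac{n-1-d}{n-2}\geq\frac1{n-2}.
\]
Take a unit vector $z\in V_r$ and the admissible direction $w_i=z_i(e-au_i)$. The nonnegative symmetric matrix $(\ip{\tilde u_i,\tilde u_l}^2)_{i,l\in J_r}$ has row sums $\tau(1-a^2)$. Using $1-a^2=n(n-2)a^2$, we find
\begin{align*}
Q(w)&=(s-\tau)(1-a^2)^2+2a^2\sum_{i,l\in J_r}z_iz_l\ip{\tilde u_i,\tilde u_l}^2\\
&\leq\tau(1-a^2)\Bigl(2a^2-\frac{1-a^2}{n-2}\Bigr)=\tau(1-a^2)a^2(2-n)<0.
\end{align*}
This is a contradiction.

\subsection{The case $V_r=0$.}
Here $r\geq2$, and we show that $\dim V=1$.

\emph{Step 1: the root $\theta^*=\theta_{r-1}$ is hidden, and the $u_i$ are distinct.} If $\theta^*$ were visible, $\Psi$ would be nonincreasing on $[\tau_{r-1},\tau_r]$. Then \eqref{eq:Psi} would give
\[
\ell(\tau_r)=\Psi(\tau_r)\leq\Psi(\tau_{r-1})\leq\ell(\tau_{r-1}),
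\]
which is false. So $\theta^*$ is hidden, and $\Phi$ is zero or strictly decreasing on this interval. Thus $\Phi(\tau_r)<1$ and $E_r\neq0$. By \eqref{eq:trace}, $\tau_r\leq m_r/(m_r-1)\leq2$, and so $S\leq2I$. A repeated vector would then be orthogonal to the other $n-2$ vectors, contradicting $U=0$.

\emph{Step 2: $V_j=0$ for all $j$.} Suppose that $V_j\neq0$, so that $j<r$. A line contains at most two unit vectors, so \eqref{eq:trace} forces $\dim R_j=\dim E_j\geq2$. The vectors in $R_j$ separate the indices of $J_j$. If the conclusion of Lemma~\ref{lem:algebra} held for $Y=R_j$, all parts would be singletons and $V_j$ would vanish. So $R_j\cap(R_j\circ V_j)\neq0$. That is, there are a unit vector $\eta\in E_j$ and $\zeta$ as in \eqref{eq:zeta} with $\ip{\zeta_i,u_i}=\ip{\eta,u_i}$ for all $i$.

Let $y=y^{\theta^*}\in V$, which is constant on $J_j$, and put $w_i=y_i(\eta-\zeta_i)$. This direction is admissible, $\sum_iw_iu_i^\top=0$, and
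\[
Q(w)=\sum_i(\tau_j-\lambda_i)y_i^2=(\tau_j-\theta^*)\|y\|^2<0.
\]
This contradiction proves the claim. It follows that $\dim V$ is the number of hidden roots, and that every $\tau_j$ is a zero of $\ell-\Psi$.

\emph{Step 3: there is only one hidden root.} Suppose not, and let $\theta$ be the second largest. By Lemma~\ref{lem:low}, at most one visible root lies below $\theta$, and every block with $\tau_j<\theta$ has $m_j=1$ and $\Phi(\tau_j)=1$.

Since $\Phi(\tau_1)=1\geq\Phi(\tau_2)$ and $\Phi$ increases strictly to the left of its poles, $\theta_1$ is visible. Hence $\theta\geq\theta_2$ and $m_1=m_2=1$. If $\theta>\theta_2$, then $\theta_2$ and $\theta_3$ are hidden and $\Phi$ is strictly convex on $[\tau_2,\tau_4]$. In that case $\Phi(\tau_2)=\Phi(\tau_3)=1$ forces $\Phi(\tau_4)>1$, contradicting \eqref{eq:Phi}. So the hidden roots are exactly $\theta=\theta_2$ and $\theta^*$, and $r\geq4$. All $\tau_j$ are zeros of the quintic
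\[
\chi(x)=(\ell(x)-\Psi(x))(x-\theta)^2(x-\theta^*)^2,
\]
so $r\leq5$.

If $r=4$, then $\theta_1$ is the only visible root, and $\Phi(\tau_1)=\Phi(\tau_2)$ gives $\theta_1-\tau_1=\tau_2-\theta_1$. In \eqref{eq:roots}, evaluated at $\theta_1$, the first two terms cancel and the others are positive. This is impossible.

If $r=5$, then $\chi$ is a multiple of $\prod_j(x-\tau_j)$. Near $\theta$, the function $\chi(x)/(x-\theta^*)^2$ is a nonzero constant plus $\mc O((x-\theta)^2)$. Its logarithmic derivative therefore vanishes at $\theta$, which means $\sum_j1/(\theta-\tau_j)=2/(\theta-\theta^*)$. Adding \eqref{eq:roots} gives
\[
\sum_{j=1}^5\frac{m_j-1}{\tau_j-\theta}=\frac2{\theta-\theta^*}<0.
\]
But $m_1=m_2=1$ and $\tau_j>\theta$ for $j\geq3$, so the left side is nonnegative. This completes Step 3.

Since $\dim V\geq n-1-d$, we have proved that \emph{for $n\geq d+3$ every stable configuration is a tight frame.}

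\subsection{The case $n=d+2$.}
By the two preceding subsections, a stable configuration spans $\RR^d$. So $V$ is spanned by a unit vector $y$, with $Ay=\theta y$ for some $\theta$. The same is true of each $\Sigma_{m,m'}$, which satisfies \eqref{eq:first} with $g=0$ and with $\lambda_i$ equal to $m/(m-1)$ or $m'/(m'-1)$. The formula for $Q$ that we now derive applies in both situations.

Let $W$ be the matrix with columns $w_i$. If $W\one=0$, then $W=BX+\eta y^\top$ for a $d\times d$ matrix $B$ and some $\eta\in\RR^d$. Put $x=X^\top\eta$ and $H=X^\top(B+B^\top)X$. As $B$ varies, $H$ ranges over all symmetric matrices with $H=\Pi_RH\Pi_R$. Admissibility means
\begin{equation}\label{eq:adm}
H_{ii}=-2x_iy_i\qquad\text{for all }i.
\end{equation}
Expanding \eqref{eq:second} and using $A-G=\theta yy^\top$, we obtain
\begin{equation}\label{eq:Qgram}
\begin{aligned}
Q(w)&=\frac12\|X^\top W+W^\top X\|^2-\tr\bigl(W(A-G)W^\top\bigr)\\
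&=\frac12\|H\|^2+\ip{(S-\theta)\eta,\eta}.
\end{aligned}
\end{equation}
Infinitesimal rotations correspond to $H=0$, $\eta=0$.

\emph{One block.} If $r=1$, then $G=\tau_1(P-yy^\top)$, so $|y_i|$ is constant and $u=\Sigma_{n/2,n/2}$. Here $Q=\frac12\|H\|^2$. By \eqref{eq:adm}, it vanishes only on rotations.

If $r\geq2$, then $\theta=\theta_{r-1}$ is the only hidden root. The $\tau_j$ are zeros of the cubic $(\ell(\xi)-\Psi(\xi))(\xi-\theta)^2$, so $r\leq3$. Let $y_*$ be the value of $y$ on $J_1$, and put $\omega=1-2/n-2y_*^2$. Since $\Pi_R=I-\frac1n\one\one^\top-yy^\top$, for $x\in W_1$ the matrix $H_x=\Pi_R\diag(x)\Pi_R$ has diagonal $\omega x$. Hence $\|H_x\|^2=\omega\|x\|^2$. If $\omega>0$ and $\eta\in E_1$, then $H=-2y_*H_x/\omega$ satisfies \eqref{eq:adm}, and \eqref{eq:Qgram} becomes
\begin{equation}\label{eq:q}
Q=q\|\eta\|^2,\qquad q:=\frac{2\tau_1y_*^2}\omega+\tau_1-\theta.
\end{equation}

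\emph{Three blocks are impossible.} Let $r=3$. The function $\Psi-\ell$ is strictly convex on $(-\infty,\theta)$ and vanishes at $\tau_1$ and $\tau_2$. Since $\Psi(\tau_1)=\theta y_*^2$,
\[
2\tau_1y_*^2-\omega(\theta-\tau_1)=(\theta-\tau_1)(\Psi-\ell)'(\tau_1)<0.
\]
So $\omega>0$ and $q<0$, and stability forces $E_1=0$. The first block is then a single vector $-e$, with $E_0=\RR e$. The other two blocks have heights $a_j=\ip{c_j,e}>0$ with $m_2a_2+m_3a_3=1$. In particular $a_j<1$, so $m_2,m_3\geq2$.

We use a deformation from \cite{DM}: vary $p=m_2a_2=1-m_3a_3$, and rescale the components in $E_2$ and $E_3$ to keep unit length. Along this curve,
\[
F=(1+m_2a_2^2+m_3a_3^2)^2+\sum_{j=2,3}\frac{m_j^2}{m_j-1}(1-a_j^2)^2.
\]
This is a quartic in $p$ with positive leading coefficient, and its derivative vanishes at $p=0$ and $p=1$. Our configuration is a third critical point, lying in $(0,1)$. The second derivative there is negative, which contradicts stability.

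\emph{Two blocks.} If $r=2$, there is no visible root and both blocks are centered. Since $G=\tau_j$ on $W_j$, they are regular simplices. So $u=\Sigma_{m,m'}$ with $m=m_1>m'=m_2$. For this configuration,
\[
\tau_1=\frac m{m-1},\quad\tau_2=\frac{m'}{m'-1},\quad\theta=\frac{m'\tau_1+m\tau_2}n,\quad y_*^2=\frac{m'}{nm},\quad\omega=1-\frac2m>0,
\]
and therefore
\[
q=\frac{\tau_1}n\Bigl(\frac{2m'}{m-2}-\frac{m-m'}{m'-1}\Bigr)=\frac{\tau_1(n-2)(2m'-m)}{n(m-2)(m'-1)}.
\]
By \eqref{eq:q}, stability requires $m\leq2m'$.

Conversely, take any admissible direction at $\Sigma_{m,m'}$. Write $\eta=\eta_1+\eta_2$ with $\eta_j\in E_j$, and let $x'=X^\top\eta_1$. By \eqref{eq:adm}, $\tr(HH_{x'})=-2y_*\|x'\|^2$. Cauchy--Schwarz gives $\|H\|^2\geq4y_*^2\|x'\|^2/\omega$, and so
\[
Q\geq q\|\eta_1\|^2+(\tau_2-\theta)\|\eta_2\|^2.
\]
If $m<2m'$, both coefficients are positive. Then $Q\geq0$, and equality forces $\eta=0$ and, by \eqref{eq:Qgram}, $H=0$. Thus $Q$ is positive definite modulo rotations, and $\Sigma_{m,m'}$ is a local minimizer, strict up to rotations. \qed

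\section{Proof of Theorem~\ref{thm:smallalpha}}

\begin{proof}
By \eqref{eq:taylor}, minimizing $\mc L_\alpha$ is the same as minimizing
\[
\frac n{2\alpha^2}\bigl(\mc L_\alpha(u)-n\log n+n\alpha\bigr)=\frac{\|U\|^2}{2\alpha}+f_\alpha(u),
\]
where $f_\alpha(u)$ is smooth in $(\alpha,u)\in\RR\times(\RR^d)^n$ and
\[
f_0=\frac F4-\frac1{4n}\sum_i\ip{u_i,U}^2.
\]
The last term is quadratic in $U$. At a centered configuration it contributes neither to the gradient nor to the Hessian in admissible directions.

(1) Take local minimizers along a sequence $\alpha\to0$, and put $g=U/\alpha$. The Lagrange conditions on the product of spheres give $\nabla_if_\alpha+g=\lambda_iu_i$ and
\begin{equation}\label{eq:secondalpha}
\nabla^2f_\alpha[w,w]\geq\sum_i\lambda_i\|w_i\|^2\qquad\text{for all admissible }w.
\end{equation}
For $i\neq j$, let $w_i=-w_j$ be a unit vector orthogonal to $u_i$ and $u_j$, and set the other entries to zero. This shows that $\lambda_i+\lambda_j\leq\mc O(1)$.

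Suppose that $\|g\|\to\infty$ along a subsequence. Then $|\lambda_i|=\|g\|+\mc O(1)$, so at most one $\lambda_i$ is positive and $\sum_i\lambda_i\to-\infty$. This contradicts $\sum_i\lambda_i=\alpha\|g\|^2+\mc O(1)$. Hence $g$ and $\lambda$ are bounded, and after passing to a subsequence $(u,g,\lambda)$ converges. The limit is centered and satisfies \eqref{eq:first}.

The limit is not collinear. Otherwise, choose $i\neq j$ such that $u_i=u_j$ and $\lambda_i\geq n$ in the limit. The direction just used would turn \eqref{eq:secondalpha} into $0\geq2n$. So the linear conditions that define admissibility are independent at the limit, and every admissible direction there is a limit of admissible directions. Thus \eqref{eq:secondalpha} yields \eqref{eq:second}, and the limit is stable. For $n\geq d+3$ it is a tight frame by Section~\ref{sec:frame}. Compactness now gives (1).

(2) Let $\Sigma=\Sigma_{m,m'}$ with $m<2m'$. The only vectors fixed by all symmetries of $\Sigma$ that fix $u_i$ are the multiples of $u_i$. Hence $\Sigma$ is a critical point of every $f_\alpha$ on the product of spheres. For $\beta>0$ put
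\[
h_\alpha=\frac{\|U\|^2}{2\beta}+f_\alpha.
\]
The Hessian of $h_0$ at $\Sigma$ is that of $f_0$ plus $\|\sum_iw_i\|^2/\beta$. Where the second form vanishes, the first equals $Q$, which is positive definite modulo rotations. So we can fix $\beta$ small enough that their sum is positive definite modulo rotations.

The functions $h_\alpha$ are rotation invariant, smooth in $\alpha$, and critical at $\Sigma$. There is therefore a neighborhood of the orbit of $\Sigma$, independent of small $\alpha$, in which $h_\alpha$ is minimized exactly on this orbit. The same holds for $\|U\|^2/(2\alpha)+f_\alpha$ once $\alpha\leq\beta$, because this function dominates $h_\alpha$ and agrees with it on the orbit. This proves local minimality.

Finally, comparison with any fixed centered configuration shows that, as $\alpha\to0$, global minimizers of $\mc L_\alpha$ accumulate only at global minimizers of $F$ among centered configurations. We have
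\[
F(\Sigma_{m,m'})=n+2+\frac1{m-1}+\frac1{m'-1}.
\]
By Theorem~\ref{thm:frame} and strict convexity, the only such minimizer is $\Sigma_{\lceil n/2\rceil,\lfloor n/2\rfloor}$. It has $m<2m'$ because $n\geq5$. For small $\alpha$, every global minimizer of $\mc L_\alpha$ thus lies, after relabeling, in the neighborhood found above, and so it coincides with this configuration up to an isometry.
\end{proof}

\end{document}
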